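\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpartir}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CCo}{\ensuremath{\mathrm{CC}_\omega}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\reds}{\rightsquigarrow^{*}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\out}{\mathit{out}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\col}[1]{\lfloor #1\rfloor}

\title{What Complete Type Checking Requires:\\ Strengthening and Annotations in Extensions of \CCo}
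\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional typing for the Calculus of Inductive Constructions achieves completeness by annotating terms until each of them infers a type. We ask how much of this design is forced on \emph{every} sound, complete and terminating checker. First, we show that a decidable set of typing judgements that contains \CCo{} over each of its contexts, and is closed under weakening and substitution, satisfies strengthening for all variables whose type lies in a universe. Nothing else is assumed about its rules or its conversion. Second, suppose that the theory also computes by left-linear eliminator rules, without $\eta$, and has the usual validity, inversion and subject reduction properties. Then extending the context gives a term no new types up to conversion, just as if its type were inferred. Third, we classify the nine kinds of annotation of non-cumulative \CCo{} with dependent sums, natural numbers and equality, again without $\eta$. Three can be removed together while keeping typing decidable. For each of the other six, omitting a single occurrence makes checking $\Sigma^0_1$-complete, with or without cumulativity.
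\end{abstract}

\section{Introduction}

A typing derivation holds more information than the term it is about, and a type checker has to recover the difference. Annotations keep this task manageable: an abstraction records its domain, a dependent pair its type family, a recursor its motive. Lennon-Bertrand \cite{LB21} gives a bidirectional presentation of the Calculus of Inductive Constructions (CIC) that is \emph{complete}, meaning that it accepts all typable terms, including those with redexes. Its guiding principle is that every term former should infer its type, and the syntax carries enough annotations for this to be possible.

This shows that inference is sufficient for completeness, but not that it is necessary. The reason given in \cite{LB21} for annotating pairs, for instance, is that a bare pair has many incomparable types. That rules out a most general type, but it does not rule out an algorithm. An unannotated empty list also has many types in a simply typed language, and unification copes with it. Dowek's undecidability theorem \cite{Dowek93} does not settle the matter either, since it exploits bound variables of unknown type. If all abstractions keep their domain, could a checker that postpones constraints or backtracks be complete for bare pairs, or for a bare $\refl$? More generally, which features of the bidirectional system are consequences of decidability alone?

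We give three answers, for increasingly specific classes of theories. The first concerns \emph{strengthening}, the property that an unused variable can be removed from the context. It is usually proved by examining an algorithm or a bidirectional system \cite{HP05,LB22}. Theorem~\ref{thm:strength} says that the existence of an algorithm is enough, as soon as the theory contains the predicative calculus \CCo{}, is closed under weakening and substitution, and the variable has its type in a universe. The analogous statement over System F is false.

The second concerns a characteristic property of inferred types: they only use the part of the context that the term needs. Theorem~\ref{thm:support} says that, up to reduction, all types in a decidable theory behave in this way, provided that the theory is \emph{regular}. This means that it computes by $\beta$ and left-linear eliminator rules, and has the usual syntactic metatheory. Normalisation is not assumed.

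The third is an exact classification for the calculus with sums, natural numbers and equality used in \cite{LB21} to explain inductive types. This calculus has nine kinds of annotation, and hence $512$ variants in which some kinds are left out. Without cumulativity, exactly eight of them are decidable (Theorem~\ref{thm:class}). The failure is as local as it can be: one pair without its family, one $\refl$ without its element, one recursor without its motive or one abstraction without its domain makes checking undecidable, even if all other annotations are present.

\paragraph{Outline}
Section~\ref{sec:strength} represents counter machines as contexts and derives strengthening from decidability. Section~\ref{sec:inference} moves these contexts inside a redex in order to constrain the types of a term. Section~\ref{sec:annot} classifies annotations, and Section~\ref{sec:related} discusses earlier work and the ideas we borrow from it.

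\section{Warming up with Strengthening}
\label{sec:strength}

\subsection{Theories over \texorpdfstring{\CCo}{CComega}}

The terms of \CCo{} are
\[ t ::= x \mid \square_i \mid \Pi x:t.\,t \mid \lambda x:t.\,t \mid t\ t, \]
where $i$ is a natural number. We write $\red$ for one step of reduction anywhere in a term, here generated by $\beta$, and $\equiv$ for the equivalence relation it generates. Figure~\ref{fig:cco} recalls the undirected typing rules, in the presentation of \cite{LB21}. Terms are taken up to renaming of bound variables, and newly declared variables are always fresh.

\begin{figure}[ht]
\begin{mathpar}
\inferrule{ }{\vdash\cdot}\and
\inferrule{\vdash\Gamma\\\Gamma\vdash A:\square_i}{\vdash\Gamma,x:A}\and
\inferrule{\vdash\Gamma}{\Gamma\vdash\square_i:\square_{i+1}}\and
\inferrule{\vdash\Gamma\\(x:A)\in\Gamma}{\Gamma\vdash x:A}\and
\inferrule*[right=Prod]{\Gamma\vdash A:\square_i\\\Gamma,x:A\vdash B:\square_j}{\Gamma\vdash\Pi x:A.B:\square_{\max(i,j)}}\and
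\inferrule*[right=Abs]{\Gamma\vdash\Pi x:A.B:\square_i\\\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x:A.t:\Pi x:A.B}\and
\inferrule*[right=App]{\Gamma\vdash t:\Pi x:A.B\\\Gamma\vdash u:A}{\Gamma\vdash t\ u:B[u/x]}\and
\inferrule*[right=Conv]{\Gamma\vdash t:A\\\Gamma\vdash B:\square_i\\A\equiv B}{\Gamma\vdash t:B}
\end{mathpar}
\caption{The rules of \CCo}
\label{fig:cco}
\end{figure}

\begin{definition}[Theory]
\label{def:theory}
Fix an effectively coded syntax that extends that of \CCo{} by further term formers, which may bind variables. A \emph{theory} is a set of judgements $\Gamma\vdash t:T$ with the following closure properties.
\begin{description}
\item[Weakening] If $\Gamma,\Theta\vdash t:T$ and $\Gamma\vdash A:\square_j$, then $\Gamma,x:A,\Theta\vdash t:T$.
\item[Substitution] If $\Gamma,x:A,\Theta\vdash t:T$ and $\Gamma\vdash u:A$, then $\Gamma,\Theta[u/x]\vdash t[u/x]:T[u/x]$.
\item[Base] If $\Gamma\vdash Z:\square_i$, and $X:\square_i,\Theta\vdash t:T$ is derivable in \CCo, then $\Gamma,\Theta[Z/X]\vdash t[Z/X]:T[Z/X]$.
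\end{description}
The theory is \emph{decidable} if this set is.
\end{definition}

We take two liberties that will be useful later. The sorts $\square_i$ need not be distinct. Abstractions may also come without a domain, in which case all the domains we display are to be ignored.

In a system that has the rules of Figure~\ref{fig:cco}, Base follows by replaying the derivation over $\Gamma$ and substituting for $X$. The same goes for systems with a typed equality judgement, because every derivation of \CCo{} can be turned into one with typed equality \cite{Adams06}. Cumulativity, $\eta$-laws and further type formers are all allowed. A theory does not even have to be given by rules: it may be the set of judgements accepted by a program.

\subsection{Machines as Contexts}

We write $\overline\alpha$ for the numeral $s\,(\cdots(s\ o))$ with $\alpha$ occurrences of $s$. A \emph{machine} $M$ has a finite set of states, among which are three distinct states $\init$, $\acc$ and $\rej$. It also has finitely many instructions
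\[ \rho:\quad (q,a,b)\Rightarrow(q',a',b'), \]
where $(a,a')$ is one of $(m,m)$, $(m,s\ m)$, $(s\ m,m)$ and $(o,o)$, and $(b,b')$ is one of the same pairs with $n$ in place of $m$. The instruction \emph{leads} from the configuration $(q,\alpha,\beta)$ to $(q',\alpha',\beta')$ if substituting numerals for $m$ and $n$ turns it into $(q,\overline\alpha,\overline\beta)\Rightarrow(q',\overline{\alpha'},\overline{\beta'})$. We require that at most one instruction applies to each configuration, and that none leaves $\acc$ or $\rej$. The machine \emph{accepts} if its run from $(\init,0,0)$ reaches $\acc$, and \emph{rejects} if it reaches $\rej$.

These are two-counter machines, which simulate Turing machines \cite{Minsky67}. The following facts are therefore classical \cite{Rogers67}.

\begin{proposition}[Machines]
\label{prop:machines}
The set of accepting machines is $\Sigma^0_1$-complete. Every decidable set that contains all accepting machines also contains a rejecting one.
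\end{proposition}

For a machine $M$ and a type $Z:\square_i$, let $K_i$ be the context $C:\square_{i+1},\ o:C,\ s:C\to C$, and let $\Delta_M(Z)$ consist of the declarations
\begin{align*}
U_q &: C\to C\to\square_i &&\text{for each state $q$,}\\
r_\rho &: \Pi m\,n:C.\ U_q\ a\ b\to U_{q'}\ a'\ b' &&\text{for each instruction $\rho$ as above,}\\
\out &: \Pi m\,n:C.\ U_{\acc}\ m\ n\to Z.
\end{align*}
We call the $r_\rho$ and $\out$ \emph{coercions}. Finally, put
\[ Y:=U_{\init}\ o\ o, \qquad \Xi_M(Z):=K_i,\ \Delta_M(Z),\ y:Y. \]
For a variable $Z$, the context $Z:\square_i,\Xi_M(Z)$ is well-formed in \CCo. The next two lemmas say that assuming $\Xi_M(Z)$ gives an element of $Z$ if $M$ accepts, and assumes nothing at all if $M$ rejects.

\begin{lemma}[Accepting runs]
\label{lem:accept}
If $M$ accepts, then $Z:\square_i,\Xi_M(Z)\vdash\kappa:Z$ in \CCo{} for a term of the form
\[ \kappa=\out\ m_{k+1}\ n_{k+1}\ \bigl(r_{\rho_k}\ m_k\ n_k\ (\cdots(r_{\rho_1}\ m_1\ n_1\ y))\bigr), \]
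where the $m_j$ and $n_j$ are numerals.
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_k$ be the instructions of the run, and let $m_j,n_j$ be the numerals that instantiate them. After $j$ coercions the term has type $U_q\ \overline\alpha\ \overline\beta$, where $(q,\alpha,\beta)$ is the configuration after $j$ steps. The last state is $\acc$, so $\out$ applies.
\end{proof}

\begin{lemma}[Rejecting runs]
\label{lem:reject}
Write $\Xi_M(Z)$ as $x_1:A_1,\dots,x_l:A_l$. If $M$ rejects, there are terms $t_1,\dots,t_l$ such that, for each $j$, \CCo{} derives
\[ Z:\square_i\vdash t_j:A_j[t_1/x_1,\dots,t_{j-1}/x_{j-1}]. \]
\end{lemma}

\begin{proof}
Let $R$ be the finite set of configurations of the run, and let $N$ bound its counters. We give each term the name of the variable it replaces.

A counter is interpreted as a tuple of $N+1$ types, whose component $\alpha$ says that the counter has value $\alpha$. Truth is $\top:=Z\to Z$, and $Z$ plays the role of falsity. Let $V:=\square_i\to\dots\to\square_i\to\square_i$, with $N+1$ arguments, and $C:=V\to\square_i$. This type has sort $\square_{i+1}$. For $u:C$ and $\alpha\le N$, put $u_\alpha:=u\ (\lambda X_0\dots X_N:\square_i.\,X_\alpha)$. Define
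\[ o:=\lambda p:V.\ p\ \top\ Z\cdots Z, \qquad s:=\lambda u:C.\,\lambda p:V.\ p\ Z\ u_0\cdots u_{N-1}. \]
For all $u$ and all $\alpha<N$ we then have
\begin{equation}
\label{eq:components}
o_0\equiv\top,\qquad o_{\alpha+1}\equiv Z,\qquad (s\ u)_0\equiv Z,\qquad (s\ u)_{\alpha+1}\equiv u_\alpha .
\end{equation}
If $(q,\alpha_1,\beta_1),\dots,(q,\alpha_k,\beta_k)$ are the configurations of $R$ with state $q$, we let $U_q$ be their disjunction:
\[ U_q:=\lambda u\,v:C.\ (u_{\alpha_1}\to v_{\beta_1}\to Z)\to\dots\to(u_{\alpha_k}\to v_{\beta_k}\to Z)\to Z. \]
An element of $U_q\ u\ v$ thus takes one \emph{continuation} for each of these configurations, and returns an element of $Z$.

The term $y$ applies the continuation for $(\init,0,0)$ to two copies of the identity of $Z$. The state $\acc$ does not occur in $R$, so $U_{\acc}\ m\ n\equiv Z$, and $\out$ returns its last argument.

Consider finally an instruction $\rho:(q,a,b)\Rightarrow(q',a',b')$. The term $r_\rho$ receives $m$, $n$, an element of $U_q\ a\ b$ and the continuations of $U_{q'}\ a'\ b'$. To return an element of $Z$, it suffices to build a function of type $a_\alpha\to b_\beta\to Z$ for each $(q,\alpha,\beta)\in R$.
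\begin{itemize}
\item Suppose that $\rho$ does not apply to $(q,\alpha,\beta)$. Then $a=o$ and $\alpha>0$, or $a=s\ m$ and $\alpha=0$, or the same happens for $b$ and $\beta$. By \eqref{eq:components}, one of the two arguments has type $Z$, and we return it.
\item Otherwise $\rho$ leads to some $(q',\alpha',\beta')$, which lies in $R$ by determinism. In each of the four cases for $(a,a')$ we have $a'_{\alpha'}\equiv a_\alpha$, either trivially or by the last equation of \eqref{eq:components}. Likewise $b'_{\beta'}\equiv b_\beta$. So the continuation for $(q',\alpha',\beta')$ has the required type.\qedhere
\end{itemize}
\end{proof}

\subsection{Strengthening}

\begin{theorem}[Decidability implies strengthening]
\label{thm:strength}
In a decidable theory, suppose that $\Gamma\vdash Z:\square_i$ and $\Gamma,z:Z,\Theta\vdash t:T$, where $z$ is not free in $\Theta$, $t$ or $T$. Then $\Gamma,\Theta\vdash t:T$.
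\end{theorem}

\begin{proof}
Let $D$ be the set of machines $M$ such that
\[ \Gamma,\ \Xi_M(Z),\ \Theta\vdash t:T . \]
This set is decidable. We claim that it contains every accepting machine $M$. By Base, each type in $\Xi_M(Z)$ has a sort over $\Gamma$ and the preceding declarations. Repeated Weakening therefore gives $\Gamma,\Xi_M(Z),z:Z,\Theta\vdash t:T$. Lemma~\ref{lem:accept} and Base give $\Gamma,\Xi_M(Z)\vdash\kappa:Z$. Substituting $\kappa$ for $z$, which does not occur, shows that $M\in D$.

By Proposition~\ref{prop:machines}, $D$ contains a rejecting machine $M$. Lemma~\ref{lem:reject} and Base provide well-typed terms over $\Gamma$ for the variables of $\Xi_M(Z)$, and we substitute them from left to right. These variables do not occur in $\Theta$, $t$ or $T$, so the result is $\Gamma,\Theta\vdash t:T$.
\end{proof}

The proof never inspects the right-hand side $t:T$. It applies unchanged to any other decidable judgement that is stable under weakening and substitution, such as a typed conversion $\Gamma\vdash a\equiv b:A$. Such a conversion can therefore gain nothing from a hypothesis $z:Z$, with $Z$ in a universe, that the rest of the judgement does not mention. Equality reflection and the $\eta$-law of the empty type are familiar rules that use hypotheses in this way. The theorem shows that no restriction of them can be decidable and stable while still drawing new conclusions from unmentioned hypotheses.

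Some strength is needed from the base calculus.

\begin{proposition}[Failure over System F]
There is a decidable extension of Church-style System F that is closed under weakening and under substitution of terms and types, and does not satisfy strengthening.
\end{proposition}

\begin{proof}
Read types as quantified Boolean formulas. Write $\Gamma\models T$ if every valuation that makes the types of $\Gamma$ true also makes $T$ true. Add a term $\mathsf{auto}_T$, with $\Gamma\vdash\mathsf{auto}_T:T$ whenever $T$ is well-formed and $\Gamma\models T$. The rules remain syntax-directed and $\models$ is decidable, so typing is decidable.

By induction, $\Gamma\vdash u:A$ implies $\Gamma\models A$. Hence the new rule is stable under substitution of terms, and it is clearly stable under weakening and substitution of types. However, for $\bot:=\forall X.X$, the term $\mathsf{auto}_\bot$ is typable in the context $z:\bot$ but not in the empty one.
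\end{proof}

\section{From Strengthening to Inference}
\label{sec:inference}

Theorem~\ref{thm:strength} concerns variables that occur neither in the term nor in its type. A missing annotation has a different symptom: in $w:\Nat\vdash\refl:\Eq_\Nat(w,w)$, the variable is absent from the term but present in the type. An inferred type could not depend on $w$ in this way. We now show that decidability already excludes it, under more specific hypotheses.

\subsection{Regular Theories}

\begin{definition}[Regular theory]
\label{def:regular}
A theory is \emph{regular} if it comes with a reduction $\red$ such that the following hold.
\begin{description}
\item[Computation] Each term former is either \emph{canonical} or an \emph{eliminator}. An eliminator has a \emph{principal} argument, in which it binds no variable. Sorts, $\Pi$ and $\lambda$ are canonical, and application is an eliminator whose principal argument is the function. Reduction is generated, under all formers, by rules
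\[ \mathsf{elim}(\dots,\mathsf{c}(\dots),\dots)\red t, \]
where $\mathsf c$ is canonical and in principal position. The remaining arguments of $\mathsf{elim}$ and those of $\mathsf c$ are distinct metavariables that match arbitrary terms, and $t$ is built from them by formers and substitution. There is at most one rule for each pair $(\mathsf{elim},\mathsf c)$, and $\beta$ is one of the rules.
\item[Rules] The theory is closed under the rules of Figure~\ref{fig:cco}, where $\equiv$ is generated by this reduction. The first two rules define $\vdash\Gamma$.
\item[Validity] If $\Gamma\vdash t:T$, then $\vdash\Gamma$ and $\Gamma\vdash T:\square_j$ for some $j$.
\item[Subject reduction] If $\Gamma\vdash t:T$ and $t\red t'$, then $\Gamma\vdash t':T$.
\item[Inversion] Each immediate subterm of a well-typed term is well-typed in the context extended by the variables bound over it. The principal argument of a well-typed eliminator has a type with a canonical head. Moreover:
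\begin{itemize}
\item if $\Gamma\vdash x:T$, then $(x:A)\in\Gamma$ with $T\equiv A$;
\item if $\Gamma\vdash t\ u:T$, then $\Gamma\vdash t:\Pi x:A.B$ and $\Gamma\vdash u:A$ for some $A,B$ with $T\equiv B[u/x]$;
\item if $\Gamma\vdash\lambda x:A.t:T$, then $\Gamma,x:A\vdash t:B$ for some $B$ with $T\equiv\Pi x:A.B$. If abstractions have no domain, this holds for some $A$.
\end{itemize}
\end{description}
\end{definition}

The computation rules form an orthogonal combinatory reduction system, and such systems are confluent \cite{KOR93}. Consequently, canonical formers are injective for conversion. A term $x\ u_1\cdots u_k$ headed by a variable is never convertible to a term with a canonical head. Two such terms are convertible only if they have the same head, the same number of arguments and pairwise convertible arguments.

Inversion and the injectivity of $\Pi$ also give the following, by induction on $k$.

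\begin{lemma}[Spines]
\label{lem:spine}
In a regular theory, let $x$ be declared in $\Gamma$ with type $\Pi x_1:A_1\dots\Pi x_k:A_k.\,R$. If $\Gamma\vdash x\ u_1\cdots u_k:T$, then $T\equiv R[\vec u/\vec x]$, and each $u_j$ has a type convertible to $A_j[\vec u/\vec x]$.
\end{lemma}

Call a variable \emph{persistent} in a term if it is free in every reduct of that term, including the term itself.

\begin{theorem}[Types depend only on what the term needs]
\label{thm:support}
Let $\Th$ be a regular theory.
\begin{enumerate}
\item If $\Gamma,w:W\vdash e:F$, where $w$ is persistent in $F$ but not free in $e$, then $\Th$ is $\Sigma^0_1$-hard.
\item Suppose that $\Th$ is decidable, that $\Gamma,\Theta\vdash e:F$, and that no variable of $\Theta$ is free in $e$. Then $F\reds F'$ for some $F'$ with $\Gamma\vdash e:F'$. In particular, every type of a closed term reduces to a closed type.
\end{enumerate}
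\end{theorem}

\subsection{A Machine inside a Redex}

Fix $\Gamma$, $W$, $F$ and a machine $M$. Let $A$ be a fresh variable, let $\Delta:=\Delta_M(A)$ at level $i=0$, and let $\vec x$ list the variables of $\Delta$. Put
\[ \Gamma_M:=\Gamma,\ \ A:\square_0,\ \ g:A\to W,\ \ K_0,\ \ h:\Pi\Delta.\,Y\to\square_0, \]
where $\Pi\Delta$ binds the declarations of $\Delta$ in order, as will $\lambda\Delta$. The context $\Delta$ has a trivial instance $\sigma$, in which all states are the type $A$ and all coercions $r$ are identities:
\[ \sigma(U_q):=\lambda m\,n:C.\ A, \qquad \sigma(r):=\lambda m\,n:C.\,\lambda v:A.\ v . \]
For a term $e$, which may mention $\vec x$ and $y$, the \emph{test judgement} $J_M(e)$ is
\[ \Gamma_M\vdash\Bigl(\lambda\Delta.\,\lambda y:Y.\ (\lambda\_:\square_0.\,e)\ (h\ \vec x\ y)\Bigr)\ \sigma(\vec x)\ :\ \Pi y:A.\ F[g\ y/w]. \]

The expected type mentions $g\ y$. But $e$ must be given a type under the binders, where $y$ has type $Y$ and not $A$. The only way to turn $y$ into an element of $A$ that becomes $y$ again under $\sigma$ is to apply the coercions of an accepting run. Since $\sigma$ then removes these coercions, the judgement shows no trace of the run. The argument $h\ \vec x\ y$ only serves to fix the types of the bound variables when abstractions have no domain.

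\begin{lemma}[From runs to derivations]
\label{lem:pos}
In a regular theory, suppose that $\Gamma,w:W\vdash e:F$. If $M$ accepts and $\kappa$ is the term of Lemma~\ref{lem:accept}, then $J_M(e[g\ \kappa/w])$ holds.
\end{lemma}

\begin{proof}
In the context $\Gamma_M,\Delta,y:Y$ we have $g\ \kappa:W$. By Weakening and Substitution, $e':=e[g\ \kappa/w]$ has type $F[g\ \kappa/w]$, which has a sort by Validity. By \textsc{Abs} and \textsc{App}, the term $(\lambda\_:\square_0.\,e')\ (h\ \vec x\ y)$ has the same type. We abstract over $y$ and $\Delta$.

The arguments $\sigma(\vec x)$ have the required types, because $\sigma$ makes each $U_q\ a\ b$ convertible to $A$. So the subject of the test judgement has type $\Pi y:Y[\sigma].\,F[g\ \kappa[\sigma]/w]$. Since $Y[\sigma]\reds A$ and $\kappa[\sigma]\reds y$, we conclude by \textsc{Conv}.
\end{proof}

The converse holds whatever term is put in the test judgement.

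\begin{lemma}[From derivations to runs]
\label{lem:neg}
In a regular theory, suppose that $w$ is persistent in $F$. If $J_M(e)$ holds for some term $e$, then $M$ accepts.
\end{lemma}

\begin{proof}
\emph{Step 1: the type under the binders.}
Invert the outer applications and then the abstractions, using the injectivity of $\Pi$. This gives a context $\Gamma':=\Gamma_M,\Delta',y:Y'$, where $\Delta'$ declares the variables $\vec x$, and a type $B$ such that
\begin{equation}
\label{eq:match}
\Gamma'\vdash(\lambda\_:\square_0.\,e)\ (h\ \vec x\ y):B \qquad\text{and}\qquad B[\sigma]\equiv F[g\ y/w].
\end{equation}
By Validity, $B$ has a sort in $\Gamma'$. The term $h\ \vec x\ y$ is well-typed in $\Gamma'$. By Lemma~\ref{lem:spine} and inversion for variables, the types in $\Delta'$ are therefore convertible to those in $\Delta$, and $Y'\equiv Y$.

\emph{Step 2: saturation.}
Call a term \emph{saturated} if it is generated by the grammar
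\[ t ::= x \mid \mathsf f(t,\dots,t) \mid U_q\ t\ t \mid r\ t\ t\ t, \]
where $x$ is a variable outside $\vec x$, $\mathsf f$ is any former (including application and binders), and $r$ is a coercion. The grammar is unambiguous, since a variable of $\vec x$ with too few arguments is not saturated. We call the nodes produced by the second clause \emph{ordinary}. Define the \emph{collapse} of a saturated term by
\[ \col{U_q\ t_1\ t_2}:=A, \qquad \col{r\ t_1\ t_2\ t_3}:=\col{t_3}, \]
and by letting $\col{\cdot}$ fix variables and commute with ordinary nodes. If $t$ and $u$ are saturated and $x$ is outside $\vec x$, an induction on $t$ shows that $t[u/x]$ is saturated and that
\begin{equation}
\label{eq:colsubst}
\col{t[u/x]}=\col t[\col u/x].
\end{equation}

Let $\theta$ be the substitution that $\eta$-expands the variables $\vec x$. That is,
\[ \theta(U_q):=\lambda m\,n:C.\ U_q\ m\ n, \qquad \theta(r):=\lambda m\,n:C.\,\lambda v:D_r.\ r\ m\ n\ v, \]
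where $D_r$ is the type of the last argument of $r$. These terms are saturated, and their collapses are $\sigma(U_q)$ and $\sigma(r)$. Hence $B_0:=B[\theta]$ is saturated and $\col{B_0}=B[\sigma]$.

Put $\Gamma_1:=\Gamma_M,\Delta,y:Y$. In $\Gamma_1$, each $\theta(x_j)$ has the type that $\Delta$ assigns to $x_j$. Applying $\theta$ to $Y$ or to a type of $\Delta$ gives a $\beta$-convertible type. Using Step~1 and \textsc{Conv} for one declaration after the other, we see that $\theta$ is a well-typed instance of $\Gamma'$ in $\Gamma_1$. By Weakening and Substitution, $B_0$ is well-typed in $\Gamma_1$.

\emph{Step 3: collapsing creates no redex.}
Let $t$ be saturated and well-typed in $\Gamma_1$. We first observe that
\begin{equation}
\tag{$\dagger$}
\text{no ordinary eliminator in $t$ has a principal argument of the form $r\ t_1\ t_2\ t_3$.}
\end{equation}
Indeed, by Inversion such an argument would have a type with a canonical head. By Lemma~\ref{lem:spine}, this type would be convertible to $A$ or to some $U_q\ a\ b$, both of which are headed by a variable.

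Now suppose that $\col t\red u$. The contracted redex is the collapse of a subterm of $t$ headed by an ordinary eliminator. Its principal argument $p$ is such that $\col p$ has a canonical head. Thus $p$ is neither a variable nor of the form $U_q\ t_1\ t_2$, and by $(\dagger)$ it is not of the form $r\ t_1\ t_2\ t_3$. So $p$ has the same canonical head as $\col p$.

As the rules are left-linear, this subterm of $t$ is a redex for the same rule. Contracting it gives a saturated term $t'$, and $\col{t'}=u$ by \eqref{eq:colsubst}. By Subject reduction, $t'$ is again well-typed. It follows that every reduct of $B[\sigma]$ is the collapse of a saturated term that is well-typed in $\Gamma_1$.

\emph{Step 4: reading off the run.}
The term $g\ y$ is normal and its head is not canonical. So substituting it creates no redex, and every reduct of $F[g\ y/w]$ has the form $F'[g\ y/w]$ with $F\reds F'$. As $w$ is persistent, all these reducts contain $g\ y$, with $g$ and $y$ free. By \eqref{eq:match}, confluence and Step~3, there is a saturated term $B_1$, well-typed in $\Gamma_1$, whose collapse contains $g\ y$.

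Hence $B_1$ contains an ordinary application $t\ u$ with $\col t=g$ and $\col u=y$. A saturated term that collapses to a variable other than $A$ consists of that variable under a stack of coercions. By $(\dagger)$ we get $t=g$, so $u$ has a type convertible to $A$, in some extension of $\Gamma_1$. Moreover $u$ is a stack of coercions over $y$.

We show by induction that each well-typed stack of coercions over $y$ satisfies one of the following.
\begin{enumerate}
\item[(a)] All its types are convertible to $U_q\ \overline\alpha\ \overline\beta$, for a configuration $(q,\alpha,\beta)$ of the run of $M$.
\item[(b)] All its types are convertible to $A$, and $M$ accepts.
\end{enumerate}
The variable $y$ satisfies (a). Consider $r_\rho\ t_1\ t_2\ u'$, where $\rho$ is $(q,a,b)\Rightarrow(q',a',b')$. By Lemma~\ref{lem:spine}, $u'$ has a type convertible to $U_q\ a[t_1/m]\ b[t_2/n]$. So $u'$ satisfies (a) for a configuration $(q,\alpha,\beta)$ with $a[t_1/m]\equiv\overline\alpha$ and $b[t_2/n]\equiv\overline\beta$. Recall that $o$ and $s$ are variables. If $a=m$, then $t_1\equiv\overline\alpha$. If $a=s\ m$, then $\alpha>0$ and $t_1\equiv\overline{\alpha-1}$. If $a=o$, then $\alpha=0$ and $a'=o$. The same holds for $b$.

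Thus $\rho$ leads from $(q,\alpha,\beta)$ to some $(q',\alpha',\beta')$, with $a'[t_1/m]\equiv\overline{\alpha'}$ and $b'[t_2/n]\equiv\overline{\beta'}$. Lemma~\ref{lem:spine} gives (a). For $\out\ t_1\ t_2\ u'$, the same reasoning shows that $u'$ satisfies (a) with $q=\acc$, which gives (b).

Since $u$ has a type convertible to $A$, it cannot satisfy (a). So $M$ accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
In the first part, $e[g\ \kappa/w]=e$. By Lemmas~\ref{lem:pos} and~\ref{lem:neg}, $J_M(e)$ holds exactly when $M$ accepts. This judgement is computable from $M$.

For the second part, we remove the declarations of $\Theta$ from right to left. Let $w:W$ be the last one. By the first part, $F$ has a reduct $F'$ in which $w$ is not free. Validity, Subject reduction and \textsc{Conv} give $\Gamma,\Theta\vdash e:F'$. Since $W$ has a sort by Validity, Theorem~\ref{thm:strength} removes $w$.
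\end{proof}

The context and the type of these test judgements are always well-formed. Hardness thus also applies to a checker that may assume its inputs to be well-formed, as those of \cite{LB21} do. The hypothesis of the first part is easy to recognise. For example, no decidable regular theory has a closed term $\mathsf{nil}$ with $w:\square_0\vdash\mathsf{nil}:\mathsf{list}(w)$, where $\mathsf{list}$ is canonical.

\section{Back to Inductive Types}
\label{sec:annot}

\subsection{Nine Kinds of Annotation}

Let $\Th_\emptyset$ be the extension of \CCo{} by Figure~\ref{fig:ind}. It is the undirected calculus for the three example types of \cite[Section~3.2]{LB21}. The three recursors are eliminators, whose principal argument is the scrutinee $t$. The other new formers are canonical.

\begin{figure}[ht]
\begin{mathpar}
\inferrule{\Gamma\vdash A:\square_i\\\Gamma,x:A\vdash B:\square_j}{\Gamma\vdash\Sigma x:A.B:\square_{\max(i,j)}}\and
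\inferrule{\Gamma\vdash\Sigma x:A.B:\square_i\\\Gamma\vdash a:A\\\Gamma\vdash b:B[a/x]}{\Gamma\vdash(a,b)_{A,x.B}:\Sigma x:A.B}\and
\inferrule{\Gamma\vdash t:\Sigma x:A.B\\\Gamma,z:\Sigma x:A.B\vdash P:\square_i\\\Gamma,x:A,y:B\vdash b:P[(x,y)_{A,x.B}/z]}{\Gamma\vdash\rec_\Sigma(z.P;\,x.y.b;\,t):P[t/z]}\and
\inferrule{\vdash\Gamma}{\Gamma\vdash\Nat:\square_0}\and
\inferrule{\vdash\Gamma}{\Gamma\vdash0:\Nat}\and
\inferrule{\Gamma\vdash t:\Nat}{\Gamma\vdash\Su(t):\Nat}\and
\inferrule{\Gamma\vdash t:\Nat\\\Gamma,z:\Nat\vdash P:\square_i\\\Gamma\vdash b:P[0/z]\\\Gamma,x:\Nat,p:P[x/z]\vdash b':P[\Su(x)/z]}{\Gamma\vdash\rec_\Nat(z.P;\,b,\,x.p.b';\,t):P[t/z]}\and
\inferrule{\Gamma\vdash A:\square_i\\\Gamma\vdash a:A\\\Gamma\vdash a':A}{\Gamma\vdash\Eq_A(a,a'):\square_i}\and
\inferrule{\Gamma\vdash A:\square_i\\\Gamma\vdash a:A}{\Gamma\vdash\refl_{A,a}:\Eq_A(a,a)}\and
\inferrule{\Gamma\vdash a:A\\\Gamma\vdash a':A\\\Gamma\vdash t:\Eq_A(a,a')\\\Gamma,x:A,z:\Eq_A(a,x)\vdash P:\square_i\\\Gamma\vdash b:P[a/x,\refl_{A,a}/z]}{\Gamma\vdash\rec_{\Eq}(x.z.P;\,b;\,t):P[a'/x,t/z]}
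\end{mathpar}
\begin{align*}
\rec_\Sigma(z.P;\,x.y.b;\,(a,a')_{A,x.B}) &\red b[a/x,a'/y]\\
\rec_\Nat(z.P;\,b,\,x.p.b';\,0) &\red b\\
\rec_\Nat(z.P;\,b,\,x.p.b';\,\Su(t)) &\red b'[t/x,\ \rec_\Nat(z.P;\,b,\,x.p.b';\,t)/p]\\
\rec_{\Eq}(x.z.P;\,b;\,\refl_{A,a}) &\red b
\end{align*}
\caption{Annotated sums, natural numbers and equality}
\label{fig:ind}
\end{figure}

There are nine kinds of annotation, which we divide as follows.
\begin{description}
\item[Redundant] The type $A$ on a pair, on $\Eq$, and on $\refl$.
\item[Essential] The domain of an abstraction, the family $B$ on a pair, the element $a$ on $\refl$, and the motives of the three recursors.
\end{description}
For a set $\Er$ of kinds, the \emph{$\Er$-erasure} of a term deletes all annotations of these kinds. The system $\Th_\Er$ is obtained by deleting them from the syntax, and hence from the terms displayed in the typing and reduction rules. All premises are kept, so a derivation may use any well-typed value for a deleted annotation. Erasure maps reduction steps to reduction steps or equalities. It therefore maps derivations of $\Th_\Er$ to derivations of $\Th_{\Er'}$ whenever $\Er\subseteq\Er'$.

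One can also keep the system $\Th_\emptyset$ and omit individual annotations. A \emph{completion} of such a partial term fills each gap with a term, which may use the variables in scope.

Finally, the \emph{cumulative} variant of each system replaces $\equiv$ in \textsc{Conv} by the least preorder that contains $\equiv$, relates $\square_i$ to $\square_{i+1}$, and is preserved by the codomain of $\Pi$.

\begin{theorem}[Classification of annotations]
\label{thm:class}
\leavevmode
\begin{enumerate}
\item If all kinds in $\Er$ are redundant, then $\Th_\Er$ is decidable. It is also decidable whether a judgement whose subject lacks only redundant annotations has a completion derivable in $\Th_\emptyset$.
\item If $\Er$ contains an essential kind, then $\Th_\Er$ is $\Sigma^0_1$-complete. For each essential kind, the existence of a derivable completion is $\Sigma^0_1$-complete already for judgements whose subject lacks exactly one annotation, of that kind. Both statements of this part also hold for the cumulative variants.
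\end{enumerate}
\end{theorem}

\subsection{Essential Annotations}

We avoid developing the metatheory of each $\Th_\Er$ by placing all of them between two regular theories. The lower one is $\Th_\emptyset$. The upper one, $\Th_*$, has all nine kinds erased and all sorts identified to a single sort $\square$, with $\square:\square$. Erasing everything and identifying the sorts maps each $\Th_\Er$ into $\Th_*$. The same holds for the cumulative variants, since cumulativity is mapped to conversion. Although $\Th_*$ is not normalising, Lemma~\ref{lem:neg} applies to it.

\begin{lemma}[The two extremes]
\label{lem:extremes}
Both $\Th_\emptyset$ and $\Th_*$ are regular theories.
\end{lemma}

\begin{proof}
The reduction rules have the required form, so reduction is confluent and the type formers are injective. The rest follows the usual proofs for pure type systems \cite{Barendregt92}. Weakening and Substitution hold by induction on derivations. A derivation ends with the unique rule for the head of its subject, followed by uses of \textsc{Conv}, and this gives Inversion. Validity follows by induction, using Substitution in the codomain or the motive for eliminators. Base follows as explained after Definition~\ref{def:theory}.

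Weakening, \textsc{Conv} and Substitution also give \emph{context conversion}: a declared type may be replaced by a convertible, well-formed one. For Subject reduction, steps inside a subterm are handled by induction, using \textsc{Conv} and context conversion. There remain the steps at the root.

For $\beta$ and $\rec_\Sigma$, we invert the typing of the abstraction or the pair. By injectivity, the domain and family used there are convertible to those used by the eliminator, and we conclude by \textsc{Conv} and Substitution. For $\rec_\Nat$, the reduct is typed by the premise for the relevant branch, after substitution of the predecessor and the recursive call. For $\rec_{\Eq}$, inversion shows that the type $\Eq_A(a,a')$ of the scrutinee is convertible to some $\Eq_{A'}(c,c)$, the scrutinee being $\refl_{A',c}$. Thus $a\equiv c\equiv a'$, and in $\Th_\emptyset$ also $A\equiv A'$. In $\Th_*$ the subscripts are absent. In both cases the type of the branch is convertible to the type of the redex.
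\end{proof}

\begin{lemma}[Six witnesses]
\label{lem:witness}
For each essential kind, there is a judgement $\Gamma,w:W\vdash e:F$ of $\Th_\emptyset$ such that $w$ occurs in $e$ only within a single annotation of that kind, and the image of $F$ in $\Th_*$ is normal and contains $w$.
\end{lemma}

\begin{proof}
Take the following judgements.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|l|l}
\text{kind} & \Gamma & W & e & F\\\hline
\text{domain} & \cdot & \square_0 & \lambda x:w.\,x & w\to w\\
\text{family} & \cdot & \Nat & (\lambda\_:\Nat.\,\Nat,\ 0)_{\Nat\to\square_0,\ p.\,p\,w} & \Sigma p:\Nat\to\square_0.\ p\ w\\
\text{element} & \cdot & \Nat & \refl_{\Nat,w} & \Eq_\Nat(w,w)\\
\text{motives} & d:I & \Nat & \rec(z.\,D(z)\ w;\ 0;\ d) & D(d)\ w
\end{array}
\]
The second line is well-typed because $(\lambda\_:\Nat.\,\Nat)\ w\red\Nat$.

In the last line, $I$ is $\Sigma\_:\Nat.\,\Nat$, $\Nat$ or $\Eq_\Nat(0,0)$, and $\rec$ is the corresponding recursor. We omit unused binders, and give all branches the one value displayed. The term $D(t)$ is
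\[ D(t):=\rec(\_.\,\Nat\to\square_0;\ \lambda\_:\Nat.\,\Nat;\ t), \]
of type $\Nat\to\square_0$. Whenever $t$ is headed by a constructor of the type in question, $D(t)\ w\reds\Nat$. So $0$ is a well-typed branch for the motive $D(z)\ w$. On the other hand $d$ is a variable, so $D(d)\ w$ and its erasure are normal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, second part]
All these problems are in $\Sigma^0_1$, since derivations can be enumerated. Fix an essential kind and its witness. Let $J^\circ_M$ be $J_M(e)$ with the one annotation that contains $w$ omitted. It is computable from $M$.

If $M$ accepts, Lemma~\ref{lem:pos} shows that $J_M(e[g\ \kappa/w])$ is derivable in $\Th_\emptyset$. This judgement is a completion of $J^\circ_M$. If $\Er$ contains the chosen kind, its $\Er$-erasure is that of $J^\circ_M$, which is therefore derivable in $\Th_\Er$. These derivations are also valid with cumulativity.

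Conversely, suppose that a completion of $J^\circ_M$ is derivable in $\Th_\emptyset$, or that its $\Er$-erasure is derivable in $\Th_\Er$, with or without cumulativity. The image of this judgement in $\Th_*$ is a derivable test judgement, built from the images of $\Gamma$, $W$ and $F$. The variable $w$ is persistent in the image of $F$. By Lemmas~\ref{lem:extremes} and~\ref{lem:neg}, $M$ accepts.
\end{proof}

\subsection{Redundant Annotations}

In this subsection $\Er$ contains only redundant kinds, and there is no cumulativity. We reduce the problem to the fully annotated calculus, for which we use two known facts.

First, types in $\Th_\emptyset$ are unique up to conversion, by induction on terms and inversion. With confluence and subject reduction, this gives:
\begin{equation}
\tag{U}
\text{convertible terms that are well-typed in the same context have convertible types.}
\end{equation}
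Second, in a well-formed context one can decide whether a term is well-typed, compute a type for it, and normalise that type. This is the bidirectional algorithm of \cite{LB21}, together with the normalisation of type theory with universes and inductive types (see for instance \cite{Goguen94}). It is our only use of normalisation.

\begin{lemma}[Uniqueness]
\label{lem:unique}
Let $t$ and $t'$ be well-typed in the same context of $\Th_\emptyset$. If their $\Er$-erasures are convertible, then $t\equiv t'$.
\end{lemma}

\begin{proof}
Suppose first that the erasures are equal, and use induction on this common erasure. The two terms have the same head, and we compare their immediate subterms.

For a pair, $\Eq$ or $\refl$, we begin with the subterm $a$, which is not erased and lies under no binder. Its two versions are convertible by induction. The annotation $A$ is a type of $a$, so its two versions are convertible by (U). For $\Pi$, $\Sigma$ and $\lambda$, we begin with the domain. For a recursor, we begin with the scrutinee; the components of its two types are then convertible, by (U) and injectivity. We continue with the motive, and then the branches.

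In this order, the two versions of each remaining subterm are typed in contexts whose declarations are already known to be convertible. By context conversion, the induction hypothesis applies to them.

In general, the two erasures have a common reduct, since the erased rules are orthogonal too. A redex in an erasure is the erasure of a redex, so both reductions lift to the annotated terms. The resulting reducts of $t$ and $t'$ are well-typed and have equal erasures, and the first case applies.
\end{proof}

\begin{lemma}[Lifting]
\label{lem:lift}
Let $\Gamma_0\vdash t_0:T_0$ be derivable in $\Th_\Er$, and let $\Gamma$ be a well-formed context of $\Th_\emptyset$ with erasure $\Gamma_0$. Then $\Gamma\vdash t:T$ in $\Th_\emptyset$ for some $t$ and $T$ with erasures $t_0$ and $T_0$.
\end{lemma}

\begin{proof}
We use induction on the derivation, for all $\Gamma$ at once. We lift the typing premises of the last rule from left to right. Erasure preserves the head of a term, so a sort, product, sum or equality type lifts to a type of the same form. The context extensions needed for a premise are thus supplied by the premises before it, and they are well-formed by Validity and Inversion.

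A lifted premise may have a type other than the one that the annotated rule expects from the earlier premises. But the two types are well-formed and have the same erasure. They are therefore convertible by Lemma~\ref{lem:unique}, and we insert \textsc{Conv}. The annotated rule then applies, and its conclusion has the right erasure. When the last rule is itself \textsc{Conv}, its conversion premise lifts by Lemma~\ref{lem:unique}.
\end{proof}

\begin{lemma}[Completion]
\label{lem:complete}
Given a well-formed context of $\Th_\emptyset$ and a term that lacks only redundant annotations, one can compute a well-typed completion or report that there is none.
\end{lemma}

\begin{proof}
Recursively complete the immediate subterms that are present, in the order used in the proof of Lemma~\ref{lem:unique}. If the annotation $A$ is missing, fill it with the type inferred for the completion of $a$. Build the context extensions from the completed domain or motive, and from the normalised type of the completed scrutinee. Fail if a recursive call fails, if that type has the wrong head, or if an extension is not well-formed. Finally, test whether the assembled term is well-typed. The recursion is structural, so the procedure terminates, and any term it returns is well-typed.

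Suppose that some well-typed completion $t$ exists. We follow the same order. At each stage, the context built by the procedure is convertible to the one used in the typing of $t$. By context conversion and induction, the recursive call succeeds. By Lemma~\ref{lem:unique}, applied with all three redundant kinds erased, its result is convertible to the corresponding subterm of $t$. By (U), the two have convertible types. In particular, a filled annotation is convertible to the one in $t$. So all premises of the rule for $t$ hold for the assembled term, up to \textsc{Conv} and context conversion, and the final test succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, first part]
Given a judgement $\Gamma_0\vdash t_0:T_0$, use Lemma~\ref{lem:complete} to complete the declarations of $\Gamma_0$ from left to right, and then $T_0$, checking each time that the result has a sort. Then complete $t_0$, and test whether its type is convertible to the completion of $T_0$.

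If all tests succeed, we have a derivable completion, whose erasure is derivable in $\Th_\Er$. Conversely, suppose that the judgement is derivable in $\Th_\Er$. Its derivation contains one for each declaration of $\Gamma_0$. By Lemma~\ref{lem:lift}, suitable completions exist at each stage, whatever choices were made before. By Lemma~\ref{lem:unique} and (U), the outcome of the tests does not depend on which well-typed completions are chosen. So all tests succeed. The same independence shows that the procedure decides the completion problem.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Strengthening}

Strengthening was proved for pure type systems by van Benthem Jutting \cite{Jutting93}. Harper and Pfenning \cite{HP05} derive it for LF from their algorithm, and Lennon-Bertrand \cite{LB22} derives it for CIC from bidirectional typing. These proofs use the form of the rules or of the algorithm, and some of them apply to undecidable systems. We know of no earlier result that derives strengthening from decidability itself.

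The method of Section~\ref{sec:strength} has clear ancestors. Hofmann \cite{Hofmann95} uses recursively inseparable sets to show that extensional type theory is undecidable. Castellan, Clairambault and Dybjer \cite{CCD17} obtain undecidability by declaring a model of computation in the context. Opposing proofs to finite models goes back to Trakhtenbrot \cite{Trakhtenbrot53}. In Lemma~\ref{lem:reject} the finite model is built inside \CCo, so that it is a substitution. This is what frees the argument from any knowledge of the surrounding theory.

\subsection{Missing Annotations}

The closest results are those of Dowek. He shows that typability of unannotated $\lambda$-terms in a given context of the $\lambda\Pi$-calculus is undecidable \cite{Dowek93}, and that so is third-order matching with dependent types \cite[Theorem~1]{Dowek91}. Equation~\eqref{eq:match} is a dependently typed matching problem. The device of substituting identity functions to force a term to be a stack of variables comes from Huet \cite{Huet73}, and Dowek uses it too.

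The undecidability of the systems in which all domains are erased should accordingly be credited to \cite{Dowek93} and to the study of domain-free systems by Barthe and S{\o}rensen \cite{BS00}. There are related results for polymorphic and existential types \cite{Pfenning93,FS14}. To our knowledge, the general criterion of Theorem~\ref{thm:support} is new, as are the exact classification and the undecidability caused by one missing family, element or motive when all abstractions are annotated. The lifting argument for redundant annotations is of a standard kind \cite{Streicher91,BS00}.

\subsection{Bidirectional Typing}

Algorithms in the style of Coquand \cite{Coquand1996} omit annotations on introduction forms, and in return do not accept all redexes. Felicissimo \cite{Felicissimo24} treats this discipline for a general class of dependent type theories, and Slattery and Sterling \cite{SS26} give a recent account of bidirectional elaboration. Our test terms contain a $\beta$-redex at their head, so there is no conflict with such algorithms. Theorem~\ref{thm:class} shows that, for the calculus considered here, no better algorithm can remove their incompleteness. Lennon-Bertrand \cite{LB25} asks which metatheoretic properties suffice to certify a given checker. We go in the other direction, from the existence of some checker to properties of the theory.

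\section{Conclusion}

Several features of the complete bidirectional presentation of CIC are forced by decidability. Strengthening, for types in a universe, is forced in every theory in the sense of Definition~\ref{def:theory}. In regular theories, so is the fact that extending the context gives a term no new types up to conversion. In the non-cumulative calculus of Figure~\ref{fig:ind}, the annotations that can be dropped are exactly the three that merely repeat the type of a subterm. This bears on the question, raised in \cite{LB21}, of how much a pattern-matching node has to store: for these three inductive types, the motive has to stay. Our results do not decide whether the universe levels and parameters stored for cumulative inductive types are needed.

Two restrictions of Sections~\ref{sec:inference} and~\ref{sec:annot} deserve further study. The first is the absence of $\eta$-laws, which do not fit the format of Definition~\ref{def:regular}. The second is left-linearity. A cast between arbitrary types that disappears when the two types agree would carry $y$ from $Y$ to $A$ without running the machine, and would defeat our reduction. We do not know whether a theory with such casts can have a complete checker with fewer annotations.

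\end{document}
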